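# THE LIMITS OF ADJUSTING FOR CONFOUNDING COVARIATES BY LOCAL WEIGHTING IN DISTANCE CORRELATION SCREENING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional distance correlation screening removes confounding by computing distance correlations in locally weighted samples. We determine how far it can be improved by changing the weights. We allow all nonnegative weights that are shared by the predictors and depend on the sample only through the confounders, including weights chosen with knowledge of the true distribution. Suppose the variables are bounded, have nondegenerate conditional variances, and satisfy the Lipschitz condition of Wen, Pan, Huang and Wang, and let $n^3\le p\le e^{\sqrt n}$. With a fixed number $q_z$ of confounders, the worst-case signal needed for sure screening has exact order $n^{-1/(q_z+1)}$. Hence a guarantee for all signals $n^{-\kappa}$, $\kappa<1/2$, cannot hold uniformly when $q_z\ge2$. With $q_z\ge\log n$, scalar predictors and response, and boundedly many active predictors, the exact order is $(\log n)^{-8/3}\log\log n$, attained by oracle strata. We give the corresponding rates for grouped predictors, multivariate responses and growing active sets. Under a stronger Lipschitz condition, we also find the exact order of the estimation error for every $q_z$.

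*Key words and phrases:* Confounding; Feature Screening; Lower Bound; Riesz Product; Stratification.

## 1. Introduction

In a genomic study, a predictor may appear related to a response only because both vary with age or other covariates. The classical remedy is to compare subjects with similar covariates. Cochran (1968) found that a few strata remove most of the bias in a mean caused by one covariate. With many covariates, one stratifies on a propensity or prognostic score (Rosenbaum and Rubin, 1983; Hansen, 2008). A model-free method compares whole distributions, and it is not clear how well any notion of similarity can serve that purpose.

Sure screening began with Fan and Lv (2008), and Li et al. (2012) gave a version based on distance correlation. Conditional versions include Liu et al. (2014) and Fang et al. (2026). Wen et al. (2018) proposed CDC-SIS, which ranks predictors by a kernel estimate of the conditional distance correlation of Wang et al. (2015). Their Theorem 1 asserts accuracy $n^{-\kappa}$, and sure screening at that signal level, for every $\kappa<1/2$. A bandwidth of the stated order $n^{-\kappa/(2q_z)}$ corresponds to about $n^{\kappa/2}$ local windows, whatever the number $q_z$ of confounders. This raises the question of what local weighting can achieve, and which part of its performance is free of $q_z$.

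Limits are known for conditional independence testing. Shah and Peters (2020) proved that it is impossible without assumptions, and Neykov et al. (2021) found minimax rates under smoothness. Kim et al. (2022) and Chen et al. (2026) studied binning in local permutation tests. These results do not determine the performance of a ranking whose neighborhoods are tailored to the true distribution.

Two other lines of work are closer to our arguments. Boedihardjo et al. (2024) and Jain et al. (2023) studied the covariance lost when a vector in the unit ball is averaged over $K$ cells. The optimal squared loss has order $1/\log K$. The $L_2$ entropy of bivariate distribution functions is known through the small ball problem for the Brownian sheet (Talagrand, 1994; Blei et al., 2007). In the scalar case, the logarithmic term in our estimation rate is the one dictated by that entropy.

In this paper, we prove matching upper and lower bounds for CDC-SIS over arbitrary weights based on the confounders and shared by the predictors. The screening threshold requires more than an entropy calculation. A ranking can succeed even when almost all the conditional dependence is averaged away, provided the surviving part exceeds the spurious dependence of the inactive predictors. We find the worst-case order of both quantities, and their balance produces the exponent $8/3$. Our examples adapt the Riesz products of Temlyakov (1995), which Bilyk and Feldheim (2017) connected with binary nets.

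Section 2 defines the procedures, and Section 3 states the results. Section 4 presents the least favorable examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Independence Screening using General Local Weights

Let $Y\in[0,1]^{q_y}$ be the response, $X_1,\dots,X_p\in[0,1]^{q_x}$ the predictors, and $Z\in[0,1]^{q_z}$ the confounders. We observe $n$ independent copies from their joint law $P$. The dimensions $q_x,q_y$ are fixed, while $p$ and $q_z$ may grow.

For a law $Q$ of a pair $(X,Y)$, let $R(Q)$ be its squared distance correlation, taken as zero when a marginal is degenerate. Write $P_{rz}$ for the law of $(X_r,Y)$ given $Z=z$. The utility and active set are
$$\rho_r^*=E\,R(P_{rZ}),\qquad \mathcal A=\{r:\rho_r^*>0\}.$$

A *weighting* is an $n\times n$ matrix $(w_{ji})$ with nonnegative entries and unit row sums. It must be a measurable function of $Z_1,\dots,Z_n$ and of randomness independent of the sample. This function may depend on $P$. Define
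$$\hat\rho_r=\frac1n\sum_{j=1}^nR\Big(\sum_{i=1}^nw_{ji}\,\delta_{(X_{ir},Y_i)}\Big).$$
Let $\hat{\mathcal M}_d$ contain the indices of the $d$ largest scores, with ties broken uniformly at random.

Normalized kernel weights give CDC-SIS. The definition also covers nearest neighbors, smoothing on true propensity or prognostic scores, and forest weights learned from a separate sample. A *stratification* is a finitely valued variable $T=T(Z,U)$, with $U$ an independent randomizer. Its weighting makes row $j$ uniform on the stratum of subject $j$.

We use the half-space representation of distance covariance (Lyons, 2013). On $S^{q_x-1}\times[0,\sqrt{q_x}]$, put $\phi(x)(u,y)=1\{\langle u,x\rangle>y\}$. For a suitable multiple of the uniform measure, $\|\phi(x)-\phi(x')\|_{L_2}^2=|x-x'|$. Define $\psi$ in the same way for $Y$. Under $Q$, let $\Sigma_X,\Sigma_Y$ be the covariance operators of $\phi(X),\psi(Y)$, and let $\Gamma(Q)$ be their cross-covariance. With Hilbert–Schmidt norms,
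$$R(Q)=\frac{\|\Gamma(Q)\|^2}{\|\Sigma_X\|\|\Sigma_Y\|},\qquad
c\operatorname{tr}\operatorname{Var}(X)\le\|\Sigma_X\|\le\operatorname{tr}\Sigma_X=\tfrac12E|X-X'|\le C. \tag{2.1}$$
Here $X'$ is an independent copy of $X$. The first inequality holds because $x$ is a constant multiple of $\iint u\,\phi(x)(u,y)\,dy\,du$, a bounded linear image of $\phi(x)$.

Write $\Gamma_{rz}=\Gamma(P_{rz})$, $a_{rz}=E\{\phi(X_r)\mid Z=z\}$ and $b_z=E\{\psi(Y)\mid Z=z\}$. The law $P_{rT}$ within a stratum satisfies
$$\Gamma(P_{rT})=E(\Gamma_{rZ}\mid T)+\operatorname{Cov}(a_{rZ},b_Z\mid T). \tag{2.2}$$
The first term is the surviving dependence, and the second is spurious.

## 3. Theoretical Properties

As in Wen et al. (2018), let $d^X_{ij}=|X_{ir}-X_{jr}|$, $d^Y_{ij}=|Y_i-Y_j|$, and
$$d_{1234,r}=(d^X_{12}+d^X_{34}-d^X_{13}-d^X_{24})(d^Y_{12}+d^Y_{34}-d^Y_{13}-d^Y_{24}).$$
The following conditions are imposed for all $r$, on a set of values that carries the law of $Z$.

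**(A1):** $|\mathcal A|\le s$, $\operatorname{tr}\operatorname{Var}(X_r\mid Z=z)\ge v$ and $\operatorname{tr}\operatorname{Var}(Y\mid Z=z)\ge v$.

**(A2):** $E(d_{1234,r}\mid Z_1=z_1,\dots,Z_4=z_4)$ is $L$-Lipschitz in each argument for the maximum norm.

**(A2+):** Condition (A2) holds, and also holds with $(X_r,Y)$ replaced by $(X_r,X_r)$ and by $(Y,Y)$.

Boundedness and (A2) imply Conditions (C2) and (C3) of Wen et al. (2018). Condition (A1) keeps the denominator in (2.1) away from zero. Condition (A2+) controls its variation and is used only for estimation.

Fix $L>0$ and $0<v\le v_0$, where $v_0>0$ depends only on $q_x,q_y$. The positive constants $c,C,n_0$ depend only on $q_x,q_y,v,L$. In particular, they are free of $q_z,s,d,p$. Throughout, $n\ge n_0$, $1\le s\le d\le n$ and $p>s$. Put
$$q=\max(q_x,q_y),\qquad \iota=1\{q_x=q_y\},\qquad k=\log n,\qquad h=n^{-1/(q_z+1)}.$$
For $u\ge1$, define
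$$\epsilon(u)=u^{-1-1/q}\{\log(eu)\}^{(2+1/q)\iota},\qquad
\lambda(u)=u^{-(q+1)/(2q+1)}\{\log(eu)\}^{\iota},$$
and let both functions equal one for $u<1$. The rates for estimation and screening are
$$\delta_n=\min\{h,\ \epsilon(k/s)\},\qquad \tau_n=\min\{h,\ \lambda(k^{3+1/q_y}/s)\}.$$

**Theorem 1.** *(a) For each law satisfying (A1) and (A2+), there is a weighting such that, for all $r$ and $x\ge1$,*
$$\operatorname{pr}\big(|\hat\rho_r-\rho_r^*|>C\delta_n+C\sqrt{x/n}\big)\le3e^{-x}.$$
*(b) There is a law satisfying (A1) and (A2+) under which every weighting has $\max_rE|\hat\rho_r-\rho^*_r|\ge c\delta_n$.*

**Theorem 2.** *Let $n^3\le p\le e^{\sqrt n}$.*

*(a) For each law satisfying (A1), (A2) and $\min_{r\in\mathcal A}\rho_r^*\ge C\tau_n$, there is a weighting with*
$$\operatorname{pr}(\mathcal A\subseteq\hat{\mathcal M}_d)\ge1-3e^{-\sqrt n}. \tag{3.1}$$
*(b) Suppose that $q_z+1\le\log n/(4\log\log n)$ or $q_z\ge\log n$. There is a law satisfying (A1), (A2) and $\min_{r\in\mathcal A}\rho_r^*\ge c\tau_n$ under which every weighting has*
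$$\operatorname{pr}(\mathcal A\subseteq\hat{\mathcal M}_d)\le1/4. \tag{3.2}$$

For scalar predictors and response and bounded $s$, the exact orders are as follows.

| | Estimation error | Screening threshold |
|---|---|---|
| $q_z$ fixed | $n^{-1/(q_z+1)}$ | $n^{-1/(q_z+1)}$ |
| $q_z\ge\log n$ | $(\log n)^{-2}(\log\log n)^3$ | $(\log n)^{-8/3}\log\log n$ |

A regular grid attains the first row. The second row is attained by strata that depend on $P$, and those upper bounds use no smoothness in $Z$. In the setting of the second row, increasing $s$ to $(\log n)^4$ makes even a signal of constant size insufficient.

Suppose Theorem 1 of Wen et al. (2018) is read as a statement about sequences of laws obeying their printed conditions with fixed constants. Theorem 2(b) shows that it fails for $1/(q_z+1)<\kappa<1/2$. No other nonnegative kernel or deterministic bandwidth repairs it.

When conditional effects do not cancel across $Z$, good strata can be built without knowing anything about the predictors.

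**Theorem 3.** *Let $n^3\le p\le e^{\sqrt n}$.*

*(a) There is a weighting determined by the law of $(Y,Z)$ for which (3.1) holds whenever (A1) holds and $\min_{r\in\mathcal A}\|E\Gamma_{rZ}\|^2\ge C(\log n)^{-2-1/q_y}$.*

*(b) If $q_z\ge\log n$, there is a law satisfying (A1) and (A2), with each $\Gamma_{rz}$ constant in $z$ and $\min_{r\in\mathcal A}\|\Gamma_{rz}\|^2\ge c(\log n)^{-2-1/q_y}$, under which every weighting satisfies (3.2).*

## 4. Least Favorable Examples

### 4.1 General Setting

For a resolution $t\ge1$, put
$$m(t)=t^q\{\log(et)\}^\iota,\qquad \Delta(t)=t^{-2q-1}m(t).$$
Then $\Delta(t)\asymp\epsilon(m(t))\asymp\lambda(t^{2q+1})$ and $m(t)^{-2}\le\Delta(t)\le1$.

*Confounders.* Divide each axis into $\lceil8/h\rceil$ equal intervals and keep the left half of each. Let $Z$ be uniform on the union of $N=\min\{n^2,\lceil8/h\rceil^{q_z}\}$ of the resulting cubes, called cells. The cells are at least $h/18$ apart, and $N\ge\sqrt n$. All conditional laws will be constant on cells, which we index by $z$.

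*Riesz products.* Let $B=q+2$. Let $\eta$ equal $(-1)^i\binom{q+1}{i}2^{-q-1}$ on $[i/B,(i+1)/B)$, for $0\le i\le q+1$. Then $|\eta|\le1/2$, and $\eta$ is orthogonal to polynomials of degree at most $q$. A $B$-adic cube $I$ has level $j$ if its side is $B^{-j}$. Let $\eta_I$ vanish outside $I$ and equal the rescaled $\eta$, applied to the first coordinate, on $I$.

Take $t=B^l$ with an integer $l\ge0$. Let $\mathcal J$ be $\{0,\dots,l\}$, $\{l\}$ or $\{0\}$ according as $q_x=q_y$, $q_x>q_y$ or $q_x<q_y$. For coefficients $\xi_{I,I'}\in[-1,1]$, define
$$f_j(x,y)=\sum_{\substack{I\text{ of level }j\\ I'\text{ of level }l-j}}\xi_{I,I'}\eta_I(x)\eta_{I'}(y),\qquad F_\xi=\prod_{j\in\mathcal J}(1+f_j).$$
The vector $\xi$ has order $m(t)$ coordinates. Lemma 4 shows that $F_\xi$ is a density with uniform marginals, and Lemma 5 selects vectors $\xi_{rz}$ for $r\le s$.

*Response.* Let $I_1,\dots,I_M$ be all cubes of one level in $[0,1]^{q_y}$, with $40k\le M\le Ck$. Choose $\zeta_z\in\{-1,1\}^M$ with $\langle\zeta_z,\zeta_{z'}\rangle\le M/2$ for $z\ne z'$. Random signs fail to have this property with probability at most $N^2e^{-M/8}<1$. In cell $z$, give $Y$ the density
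$$1+g_z,\qquad g_z=\beta\sum_{i\le M}\zeta_{zi}\eta_{I_i},\qquad 0\le\beta\le1.$$

*Active predictors.* For $r\le s$, give $(\tilde X_r,Y)$ the conditional density
$$1+g_z(y)+\theta\{F_{\xi_{rz}}(x,y)-1\},\qquad 0<\theta\le1/2.$$
Take the $\tilde X_r$ independent given $(Y,Z)$. Put $X_r=S_r(\mathbf 1+\tilde X_r)/2$, where the $S_r$ are independent Bernoulli variables with mean $\pi\le1/4$.

*Inactive predictors.* Given $Z$, these are independent of one another and of all the preceding variables. A *noise* predictor has a fixed law, specified in Lemma 6(b). A *confounded* predictor of type $i\le M$ equals the first unit vector $e_1$ with probability $1/2+\zeta_{zi}/4$, and equals zero otherwise.

The signal and confounding levels are
$$\gamma=\theta^2\Delta(t),\qquad \sigma=\beta^2k^{-2-1/q_y}.$$
For a small constant $c_L\le1$, all examples satisfy
$$\gamma\le c_Lh,\qquad k\sigma\le c_Lh. \tag{4.1}$$

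### 4.2 Choice of Parameters

Below, $A\ge4$ is a large constant and $t$ ranges over $1,B,B^2,\dots$.

EXAMPLE 1 (estimation). Take $\beta=0$ and $\pi=1/4$, and let all inactive predictors be noise. Let $t$ be least with $sm(t)\ge Ak$, and put $\gamma=c\min\{h,\Delta(t)\}$.

In the remaining examples, half the inactive predictors are noise and the rest are divided evenly among the $M$ types, up to rounding. The constant $\pi$ is chosen after $A$.

EXAMPLE 2 (few confounders). Suppose $q_z+1\le k/(4\log k)$, so that $h\le k^{-4}$. Let $t$ be least with $m(t)\ge k^2$. Put $\sigma=c_Lh/k$ and $\gamma=ck\sigma/A$. Since $\Delta(t)\ge ck^{-4}$, a small $c$ ensures $\theta\le1/2$.

EXAMPLE 3 (many confounders). Suppose $q_z\ge k$, so that $h\ge1/e$. Let $t$ be least with $t^{2q+1}\ge k^{3+1/q_y}/s$. Put $\beta^2=c_L/e$ and $\theta^2=\beta^2/A$.

EXAMPLE 4 (constant effects). Take $q_z$ and $\beta$ as in Example 3. Put $t=1$, all $\xi_{rz}=1$, and $\gamma=\sigma/A$.

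Examples 2 and 3 are calibrated so that
$$\frac{\gamma k}{s\,m(t)}\le\frac{\sigma}{A}. \tag{4.2}$$
Up to constants and small-sample bias, the left side bounds the average dependence that a weighting retains for the active predictors. The average spurious dependence is at least of order $\sigma$. Making the local samples smaller does not help, because the noise predictors have the larger small-sample bias.

## 5. Discussion

For a fixed number of confounders, knowledge of the true distribution does not improve the worst-case rate of a regular grid. For many confounders it can, but only to a power of $\log n$. In the scalar case with boundedly many active predictors, screening then succeeds at signals much smaller than the best estimation error.

The lower bounds concern the CDC-SIS statistic with weights shared by all predictors. They do not cover bias-corrected or residual-based statistics. Nor do they cover weights tuned on the predictors and responses of the same sample. The logarithmic upper bounds use the true law and serve to show that the lower bounds are sharp. For $q_z$ between the two ranges in Theorem 2(b), we have determined the estimation rate but not the screening threshold.

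## Appendix: Proofs

### A.1 Stratified statistics

Let $\Xi=(\phi\otimes\psi,\ \phi\otimes\phi,\ \psi\otimes\psi,\ \phi,\ \psi)$, a bounded Hilbert-valued function of $(X,Y)$. Put $\mu(Q)=E_Q\Xi$ and $\rho_r^T=E\,R(P_{rT})$.

**Lemma 1.** *Assume (A1), and let $T$ have at most $K$ values. Then*
$$|\rho_r^T-\rho_r^*|\le CE\|\mu(P_{rZ})-\mu(P_{rT})\|^2.$$
*For $x\ge1$, with probability at least $1-3e^{-x}$,*
$$|\hat\rho_r-\rho_r^T|\le C\big\{(\rho_r^Tx/n)^{1/2}+(K+x)/n\big\}.$$

*Proof.* The variance bounds in (A1) pass to mixtures. If $Q$ satisfies them, (2.1) expresses $R$ as a function of $\mu$ with bounded second derivative on a ball of fixed radius about $\mu(Q)$. Its gradient $G_Q$ at $\mu(Q)$ satisfies $\|G_Q\|^2\le C\|\Gamma(Q)\|^2\le CR(Q)$. Since $0\le R\le1$, every law $Q'$ satisfies
$$|R(Q')-R(Q)-\langle G_Q,\mu(Q')-\mu(Q)\rangle|\le C\|\mu(Q')-\mu(Q)\|^2.$$
Take $Q=P_{rT}$ and $Q'=P_{rZ}$. The linear term has mean zero, which proves the first claim.

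Next take $Q'$ to be the empirical law in each stratum $j$, with size $n_j$ and feature mean $\hat\mu_j$. Write $\mu_j$ for the population feature mean. Up to an error $Cn^{-1}\sum_jn_j\|\hat\mu_j-\mu_j\|^2$, the score is the average of
$$R(P_{rT_i})+\langle G_{P_{rT_i}},\Xi_i-\mu_{T_i}\rangle .$$
These variables are independent and bounded, with mean $\rho_r^T$ and second moment at most $C\rho_r^T$. Bernstein's inequality controls their average.

Given the stratum labels, the variables $n_j\|\hat\mu_j-\mu_j\|^2$ are independent. The bounded differences inequality gives $E\exp(cn_j\|\hat\mu_j-\mu_j\|^2)\le2$. Their sum is therefore at most $C(K+x)$ with probability at least $1-e^{-x}$. ∎

### A.2 Retained and spurious dependence

We use Theorem 2.6.9 of van der Vaart and Wellner (1996) in the following form. If a uniformly bounded class in $L_2$ of a finite measure has covering numbers $O(\varepsilon^{-V})$, its closed convex hull has log covering numbers $O(\varepsilon^{-2V/(V+2)})$. The map $y\mapsto(\psi,\psi\otimes\psi)$ is Hölder of order $1/2$, so $V=2q_y$ is allowed. Thus, for $u\ge1$,
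$$\text{the possible means of }(\psi,\psi\otimes\psi)\text{ split into at most }e^{Cu}\text{ sets of squared diameter at most }u^{-1-1/q_y}. \tag{A.1}$$
The same holds for $\phi$, with $q_x$ in place of $q_y$.

**Lemma 2.** *Let $t=2^l$, with an integer $l\ge0$.*

*(a) The laws $Q$ split into at most $e^{Cm(t)}$ classes, on each of which $\mu(Q)$ has squared diameter at most $C\Delta(t)$.*

*(b) If $\log(et)\le\ell\le m(t)$, they split into at most $e^{C\ell}$ classes with the following property. One class has $\|\Gamma(Q)\|^2\le C\Delta(t)$. Any random $Q$ confined to one of the other classes satisfies*
$$\|E\Gamma(Q)\|^2\ge c\,\frac{\ell}{m(t)}\,E\|\Gamma(Q)\|^2.$$

*Proof. Step 1: coordinates.* For a signed measure $\nu$ of total mass zero on the cube, Lemma 1 of Székely et al. (2007) gives
$$\Big\|\int\phi\,d\nu\Big\|^2=c\int|\hat\nu(\vartheta)|^2|\vartheta|^{-q_x-1}d\vartheta. \tag{A.2}$$
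This is equivalent to the squared norm of $\nu$ in the Sobolev space $H^{-(q_x+1)/2}$. Only the frequencies $|\vartheta|\le1$ need checking. For these, testing against a smooth cutoff of $e^{i\langle\vartheta,x\rangle}-1$ gives $|\hat\nu(\vartheta)|\le C|\vartheta|\|\nu\|_{H^{-(q_x+1)/2}}$, and $|\vartheta|^{1-q_x}$ is locally integrable.

Take a sufficiently smooth, compactly supported orthonormal wavelet basis $(\Psi_{ji})$, with the scaling functions included in level zero. The squared Sobolev norm is equivalent to $\sum_{j,i}2^{-j(q_x+1)}\nu(\Psi_{ji})^2$ (Meyer, 1992). At most $C2^{jq_x}$ wavelets of level $j$ meet the cube, and $\sum_i2^{-j(q_x+1)/2}|\Psi_{ji}(x)|\le C2^{-j/2}$.

Equivalence of Hilbert norms passes to tensor products. Also, $\Gamma(Q)=\frac12E\{\phi(X)-\phi(X')\}\otimes\{\psi(Y)-\psi(Y')\}$. We may therefore identify these operators linearly with sequences in $\ell_2$, up to equivalence of norms. If $f$ is $\Gamma(Q)$ or a difference of two such operators, its block $(j,j')$ has at most $C_02^{jq_x+j'q_y}$ coordinates and $\ell_1$ norm at most $C2^{-(j+j')/2}$.

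*Step 2: sparse approximation.* For each block, put
$$u=j+j'-l,\qquad g=j(q-q_x)+j'(q-q_y),\qquad \kappa=2^{-(|u|+g)/(8q)}.$$
The block has at most $C_0t^q2^{uq-g}$ coordinates, and the sum of $\kappa^{1/2}$ over all blocks is at most $C\{\log(et)\}^\iota$. Keep the $\lfloor C_0t^q\kappa\rfloor$ largest coordinates of the block in absolute value, or all of them if there are fewer. Let $\mathcal S$ be the set of kept coordinates.

A block is incompletely kept only if $\kappa<2^{uq-g}$. This forces $u>0$ and $g\le2qu$, and hence $2^{-u}\le\kappa^2$. The discarded squared norm in that block is at most its squared $\ell_1$ norm divided by $C_0t^q\kappa$, which is at most $Ct^{-q-1}\kappa$. Consequently,
$$\|f_{\mathcal S^c}\|^2\le C\Delta(t). \tag{A.3}$$

Only $C\log^2(et)$ blocks can contribute to $\mathcal S$, and together they have at most $(et)^C$ coordinates. List these coordinates block by block. Assign each kept coordinate the cost $\log(e\cdot\text{gap})$, where the gap is its distance from the preceding kept coordinate, or from the start of the list.

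The first kept coordinates of the blocks cost at most $C\log^3(et)\le Cm(t)$ in total. By concavity, the others in a block cost at most $Ct^q\kappa\log(e/\kappa)\le Ct^q\kappa^{1/2}$. Thus $\mathcal S$ has cost at most $Cm(t)$. Since $\sum_{i\ge1}(ei)^{-2}<1/2$, there are at most $2e^{2x}$ gap sequences of cost at most $x$, and each has length at most $x$.

*Step 3: part (a).* There are at most $e^{Cm(t)}$ possible sets $\mathcal S$, each of size at most $Cm(t)$. Suppose the operators $\Gamma(Q)$ in one class have squared diameter at most $C_1\Delta(t/2)$, with $C_1$ large. Subtract one member. Subdivide according to $\mathcal S$ and the nearest point of a $\sqrt{\Delta(t)}$-net for the kept coordinates. By (A.3) and the volume bound for nets, this gives at most $e^{Cm(t)}$ classes of squared diameter at most $C_1\Delta(t)$.

Induction from $t=1$ proves (a) for $\Gamma(Q)$, because $\sum_{i\le l}m(2^i)\le Cm(t)$. Refine by (A.1) for both marginals, with $u=m(t)$. Since $E\phi\otimes\psi=\Gamma+E\phi\otimes E\psi$, this controls all of $\mu(Q)$.

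*Step 4: part (b).* Put all $f=\Gamma(Q)$ with $\|f\|^2\le C\Delta(t)$ in one class. By (A.3), the others satisfy $\|f_{\mathcal S}\|^2\ge\|f\|^2/2$. Cut $\mathcal S$ into consecutive runs, closing a run once its cost reaches $\ell$. There are at most $Cm(t)/\ell$ runs, each of cost at most $C\ell$. One run therefore carries a fraction $c\ell/m(t)$ of $\|f\|^2$.

A run is specified by its first coordinate and its gaps, so there are at most $e^{C\ell}$ possible runs. Take a $1/2$-net of the unit sphere supported on each. This gives a fixed set of at most $e^{C\ell}$ unit vectors, one of which, $f^\circ$, satisfies
$$\langle f,f^\circ\rangle\ge c\{\ell/m(t)\}^{1/2}\|f\|.$$
Classify $f$ by the first such vector and by $\lfloor\log_2\|f\|\rfloor$. The latter has at most $C\log(et)$ values. Averaging the last display within a class proves (b). ∎

The next proof uses the energy increment argument of Frieze and Kannan (1999).

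**Lemma 3.** *Every stratification has a refinement $T$, with at most $n^{1/3}$ times as many strata, such that*
$$E\|\operatorname{Cov}(a_{rZ},b_Z\mid T)\|^2\le Ck^{-2-1/q_y}\quad\text{for all }r.$$
*The refinement uses only the initial strata and the law of $(Y,Z)$.*

*Proof.* By (A.1), a refinement by a factor at most $n^{1/6}$ gives
$$E\|b_Z-E(b_Z\mid T)\|^2\le Ck^{-1-1/q_y}. \tag{A.4}$$
In each stratum, let $D_T=\sup_{0\le f\le1}\|\operatorname{Cov}(f(Z),b_Z\mid T)\|$. The supremum is unchanged if $f$ is restricted to indicators: for a fixed direction $u$, the best choice is $1\{\langle u,b_Z-E(b_Z\mid T)\rangle>0\}$.

Splitting a stratum by a nonconstant indicator $f$ lowers its total variance by $\|\operatorname{Cov}(f,b_Z\mid T)\|^2/\operatorname{Var}(f\mid T)$. Hence splitting every stratum in two can lower the left side of (A.4) by at least $ED_T^2$. Within $\lfloor k/6\rfloor$ rounds, some stage must have $ED_T^2\le Ck^{-2-1/q_y}$.

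Finally, $a_{rz}$ is a $[0,1]$-valued function on a finite measure space. Integrating over that space gives $\|\operatorname{Cov}(a_{rZ},b_Z\mid T)\|^2\le CD_T^2$. ∎

### A.3 The upper bounds

Expanding squared norms gives $d^X_{12}+d^X_{34}-d^X_{13}-d^X_{24}=-2\langle\phi_1-\phi_4,\phi_2-\phi_3\rangle$, where $\phi_i=\phi(X_{ir})$. Therefore
$$\begin{aligned}
E(d_{1234,r}\mid z_1,\dots,z_4)&=4\langle D_r(z_1,z_4),D_r(z_2,z_3)\rangle,\\
D_r(z,z')&=\Gamma_{rz}+\Gamma_{rz'}+(a_{rz}-a_{rz'})\otimes(b_z-b_{z'}).
\end{aligned}\tag{A.5}$$

Consider the regular grid with $\lfloor1/h\rfloor$ intervals per axis. It has $K\le nh$ strata of side at most $2h$. The average of (A.5) over four independent points of a stratum is $16\|\Gamma(P_{rT})\|^2$, and its value at $(z,z,z,z)$ is $16\|\Gamma_{rz}\|^2$. Under (A2), these differ by at most $8Lh$ for $z$ in that stratum. By (2.1),
$$c\rho_r^*-Ch\le\rho_r^T\le C\rho_r^*+Ch. \tag{A.6}$$
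Under (A2+), the same argument applies to the denominators and gives $|\rho_r^T-\rho_r^*|\le Ch$.

**Proof of Theorem 1(a).** We may assume $x\le n$. The grid and Lemma 1 give the bound with $h$.

For the other term, take the largest dyadic $t$ with $m(t)\le ck/s$, where $c$ is small. If none exists, $\epsilon(k/s)$ is bounded below and the claim is trivial. Otherwise, stratify by the classes of Lemma 2(a) for a set of $s$ predictors containing $\mathcal A$. This uses at most $\sqrt n$ strata. Lemma 1 bounds $|\rho_r^T-\rho_r^*|$ by $C\Delta(t)$ for active $r$. For inactive $r$, the same bound follows from (2.2), since $b_z$ has squared diameter at most $C\Delta(t)$ on each stratum. Now apply the second part of Lemma 1, using $\Delta(t)\asymp\epsilon(k/s)$. ∎

**Proof of Theorems 2(a) and 3(a).** Apply Lemma 1 with $x=2\sqrt n$ and take a union bound. With probability at least $1-3e^{-\sqrt n}$,
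$$|\hat\rho_r-\rho_r^T|\le\rho_r^T/2+C(K+\sqrt n)/n\quad\text{for all }r. \tag{A.7}$$
If every active utility exceeds a large multiple of $h$, (A.6) and (A.7) place all active scores above all inactive scores.

For the other term of $\tau_n$, we may assume $s\le k^{3+1/q_y}$, since utilities are at most one. Take the largest dyadic $t$ with $t^{2q+1}\le k^{3+1/q_y}/s$, and write $m=m(t)$. Suppose every active utility is at least $A\Delta(t)$, with $A$ large.

Let $\ell=\min(m,c_0k)$ for a small $c_0$. Then $\ell\ge\log(et)$ for large $n$. Divide $\mathcal A$ into $n_b\le1+2s\ell/(c_0k)$ batches of size at most $c_0k/\ell$. Assign each subject a uniformly random batch. Stratify by that label and by the classes in Lemma 2(b) of $P_{rZ}$, for all $r$ in the batch. There are at most $n_be^{Cc_0k}\le n^{1/6}$ strata. For active $r$,
$$\begin{aligned}
E\|E(\Gamma_{rZ}\mid T)\|^2
&\ge\frac{c\ell}{n_bm}\big\{E\|\Gamma_{rZ}\|^2-C\Delta(t)\big\}\\
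&\ge cA\min\Big\{\Delta(t),\frac{k}{s\,t^{2q+1}}\Big\}\ \ge\ cAk^{-2-1/q_y}.
\end{aligned}\tag{A.8}$$
The last step uses $\Delta(t)\ge t^{-q-1}$ and $(q+1)/(2q+1)\le2/3$.

Apply Lemma 3. Refinement cannot decrease the left side of (A.8), and now $K\le\sqrt n$. By (2.1) and (2.2), inactive predictors have $\rho_r^T\le Ck^{-2-1/q_y}$, while active predictors have $\rho_r^T\ge(cA-C)k^{-2-1/q_y}$. For large $A$, (A.7) proves Theorem 2(a).

For Theorem 3(a), apply Lemma 3 to the trivial stratification. Jensen's inequality gives $E\|E(\Gamma_{rZ}\mid T)\|^2\ge\|E\Gamma_{rZ}\|^2$, which replaces (A.8). ∎

### A.4 Properties of the Riesz products

In Lemmas 4–6, unsubscripted constants depend only on $q_x,q_y$. Define
$$\Phi(\xi)=\iint\phi(x)\otimes\psi(y)\,\{F_\xi(x,y)-1\}\,dx\,dy.$$

**Lemma 4.** *(a) For finite sums over $B$-adic cubes,*
$$\Big\|\sum_Ic_I\int\phi\,\eta_I\Big\|^2\le C\sum_Ic_I^2\,\operatorname{side}(I)^{2q_x+1}.$$
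*The reverse inequality holds, up to a constant, when the cubes have a common level. The same statements hold for $\psi$, with $q_y$.*

*(b) $F_\xi$ is a density with uniform marginals, and $\|\Phi(\xi)-\Phi(\xi')\|^2\le Ct^{-2q-1}|\xi-\xi'|^2$.*

*Proof.* (a) Let $u_j$ be the level $j$ part of $\sum c_I\eta_I$. The vanishing moments give $u_j=\partial_1^{q_x+1}U_j$, where $\|U_j\|_2\le CB^{-j(q_x+1)}\|u_j\|_2$. By (A.2), for $j\le j'$,
$$\Big|\Big\langle\int\phi u_j,\int\phi u_{j'}\Big\rangle\Big|\le C\|u_j\|_2\|U_{j'}\|_2\le CB^{-(j'-j)(q_x+1)/2}x_jx_{j'},$$
where $x_j=B^{-j(q_x+1)/2}\|u_j\|_2$. Summation bounds the squared norm by $C\sum_jx_j^2$, as required.

For the reverse bound, choose a smooth $\chi$ supported inside the unit cube and not orthogonal to $\eta(x_1)$. Let $f=\sum c_I\chi_I$ be the corresponding sum of rescaled copies at level $j$. Then
$$\Big|\int fu_j\Big|\ge cB^{-jq_x}\sum c_I^2,\qquad
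\int|\hat f|^2|\vartheta|^{q_x+1}\le C\|f\|_2\|\nabla^{q_x+1}f\|_2\le CB^j\sum c_I^2.$$
Apply Cauchy–Schwarz and (A.2).

(b) Positivity follows from $|f_j|\le1/4$. The upper bound in (a) is an operator norm bound, so it passes to tensor products. This settles the case of a single factor. If $q_x=q_y$, expand according to the first and last factors used:
$$F_\xi-1=\sum_jf_j+\sum_{j<j'}f_jf_{j'}\prod_{j<i<j'}(1+f_i).$$
Index the term $f_j$ by $(j,j)$. On a rectangle $I\times I'$ of levels $(j',l-j)$, the term indexed by $(j,j')$ is a multiple of $\eta_I(x)\eta_{I'}(y)$, because all coarser step functions are constant there. This proves that the marginals are uniform.

Put $u=j'-j$. Each multiplier depends on $u+1$ coordinates of $\xi$, with partial derivatives bounded by $(5/4)^u$. For given $u$, each coordinate enters at most $(u+1)B^{uq}$ multipliers. Part (a) assigns these rectangles the weight $(tB^u)^{-2q-1}$. Hence
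$$\|\Phi(\xi)-\Phi(\xi')\|^2\le Ct^{-2q-1}|\xi-\xi'|^2\sum_{u\ge0}(u+1)^2(5/4)^{2u}B^{-u(q+1)},$$
and the series converges. ∎

**Lemma 5.** *For every $\xi$, $\|\Phi(\xi)\|^2\le C\Delta(t)$. The vectors $\xi_{rz}$ can be chosen so that $N^{-1}\sum_z\|\Phi(\xi_{rz})\|^2\ge c\Delta(t)$ for every $r\le s$ and, for every probability vector $\alpha$ on the cells,*
$$\frac1s\sum_{r\le s}\Big\|\sum_z\alpha_z\Phi(\xi_{rz})\Big\|^2\le C\Delta(t)\Big\{|\alpha|^2+\frac{k}{s\,m(t)}\Big\}. \tag{A.9}$$

*Proof.* The first claim follows from Lemma 4(b) and $\Phi(0)=0$.

Let all coordinates be independent standard normal variables clipped to $[-1,1]$. The map $\Phi$ is affine in each coordinate. Thus $E\Phi=0$, and its distinct monomials are orthogonal. The linear terms and Lemma 4(a) give $E\|\Phi\|^2\ge c\Delta(t)$. Since $N\ge\sqrt n$ and $s\le n$, Hoeffding's inequality gives the required averages with probability tending to one.

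If $sm(t)<k$, (A.9) follows from the first claim. Otherwise, let $J=\min\{N,\lceil sm(t)/k\rceil\}$ and
$$H(\alpha)=\Big(\sum_r\Big\|\sum_z\alpha_z\Phi(\xi_{rz})\Big\|^2\Big)^{1/2}.$$
For a fixed unit vector $\alpha$, this has mean at most $C\sqrt{s\Delta(t)}$. It is a $Ct^{-q-1/2}$-Lipschitz function of the normal variables. Apply Gaussian concentration to $1/2$-nets of all $J$-dimensional coordinate spheres, which contain at most $(5N)^J\le e^{Csm(t)}$ points. With probability at least $1/2$,
$$H(\alpha)\le C\sqrt{s\Delta(t)}\,|\alpha|\quad\text{for all $J$-sparse }\alpha.$$

If $J=N$, we are done. Otherwise, sort a probability vector decreasingly and cut it into blocks of length $J$, as in Candès et al. (2006). The first block has norm at most $|\alpha|$. The norms of the others sum to at most $J^{-1/2}$. The triangle inequality gives (A.9). ∎

In the examples, $a_{rz}$ is constant in $z$ for $r\le s$. Also, $\phi(0)=0$, and $x\mapsto(\mathbf 1+x)/2$ halves distances. Hence, up to a fixed linear isometry,
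$$\Gamma_{rz}=2^{-1/2}\pi\theta\,\Phi(\xi_{rz}). \tag{A.10}$$
Since $\|\Sigma_X\|\le C\pi$, Lemma 5 gives $\rho_r^*\ge c\pi\gamma$ in Examples 1–3. In Example 4, $\|\Gamma_{rz}\|^2\asymp\pi^2\gamma$.

In (A.5), $\|D_r\|^2$ is at most $C\gamma$ for active predictors. It is at most $Ck\sigma$ for confounded predictors, by Lemma 4(a), and is zero for noise. The separation of the cells and (4.1) therefore give (A2) when $c_L$ is small. In Example 1, all conditional marginals are constant in $z$, so (A2+) also holds.

### A.5 A single row of weights

Condition on the confounders and the weighting. A row that is a point mass contributes zero to every score. For any other row $w$, put $\omega=\sum_iw_i^2<1$, and let $\alpha_z$ be the total weight in cell $z$. Hats denote quantities computed from the weighted empirical law, and $\bar Q=\sum_z\alpha_zP_{rz}$.

**Lemma 6.** *(a) For an active predictor,*
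$$E\hat R\le C\min\{\pi^{1/3},\ \omega+\|\Gamma(\bar Q)\|^2/\pi\}.$$
*(b) For each $A\ge1$, there are a nondegenerate noise law and $c_A\in(0,1]$, not depending on the row, such that*
$$E(\hat R\mid Y_1,\dots,Y_n)\ge\min(A\omega,c_A)$$
*with probability at least $0.97$.*

*(c) If $|\alpha|^2\le1/2$, then with probability at least $0.97$ the average of $E(\hat R\mid Y_1,\dots,Y_n)$ over the $M$ confounded types is at least $c\sigma-C\omega$.*

*Proof.* Let $\Pi$ give probability $w_iw_j/(1-\omega)$ to each ordered pair $i\ne j$, and write $\Pi[\cdot]$ for its expectation. The responses are independent, with densities between $1/2$ and $3/2$. Thus $\operatorname{pr}(|Y_i-Y_j|<u)\le3u$. By Markov's inequality, the event
$$\mathcal G_u=\{\Pi(|Y_i-Y_j|\ge u)\ge1/2\}$$
fails with probability at most $6u$.

(a) We have $\hat\Gamma=\frac12(1-\omega)\Pi[(\phi_i-\phi_j)\otimes(\psi_i-\psi_j)]$, with similar formulas for $\hat\Sigma_X$ and $\hat\Sigma_Y$. Here $\phi_i-\phi_j$ vanishes unless one of the Bernoulli switches $S_i,S_j$ equals one. Cauchy–Schwarz gives $\|E\,U\otimes V\|^2\le\|E\,U\otimes U\|\,\|E\,V\otimes V\|$. Using this and (2.1),
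$$\hat R\le C\,\frac{\Pi(S_i+S_j\ge1)}{\Pi[|Y_i-Y_j|^2]}. \tag{A.11}$$
Thus $E\hat R\le C\pi/u^2+6u$. Take $u=\pi^{1/3}$.

For the second bound, we may assume $\omega\le1/2$. Put $\hat\pi=\sum w_iS_i$. By Chebyshev's inequality, outside an event of probability $C\omega$, we have $\hat\pi\le1/2$ and the weighted variance of $Y$ is at least $c$. On the remaining event there are two cases.

If $\hat\pi<\pi/2$, which has probability at most $4\omega/\pi$, then (A.11) gives $\hat R\le C\pi$. Otherwise, the weighted variance of $X$ is at least $\pi/16$, so $\hat R\le C\|\hat\Gamma\|^2/\pi$. Independence and $E\|\phi_i\|^2\le C\pi$ give $E\|\hat\Gamma-\Gamma(\bar Q)\|^2\le C\pi\omega$. These estimates prove (a).

(b) Let $\Sigma$ be the feature covariance of the noise predictor. Condition on responses in $\mathcal G_{1/200}$. Write
$$\hat\Gamma=\sum_iw_i(\phi_i-E\phi)\otimes(\psi_i-\hat b),\qquad V=\|\hat\Gamma\|^2,\qquad H=\sum_iw_i^2\|\psi_i-\hat b\|^2.$$
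Expanding moments gives $EV=H\operatorname{tr}\Sigma$ and $EV^2\le CH^2$. The features are indicators on a finite measure space, so
$$C\|\psi_i-\hat b\|\ge\|\psi_i-\hat b\|_{L_1}=\sum_jw_j|Y_i-Y_j|\ge\operatorname{tr}\hat\Sigma_Y\ge c(1-\omega).$$
Hence $H\ge c\omega(1-\omega)^2$. Both factors in the denominator of $\hat R$ are at most $C(1-\omega)$. Therefore
$$E\hat R\ge c\omega\operatorname{tr}\Sigma. \tag{A.12}$$

For $\omega\le1/2$, put $D=\|\Sigma\|+\|\hat\Sigma_X-\Sigma\|$. Then $\hat R\ge cV/D$ and $E\|\hat\Sigma_X-\Sigma\|^2\le C\omega$. Cauchy–Schwarz yields
$$E\hat R\ge c\frac{(EV)^2}{E(VD)}\ge\frac{c\,\omega(\operatorname{tr}\Sigma)^2}{\|\Sigma\|\operatorname{tr}\Sigma+C\sqrt\omega}. \tag{A.13}$$

Take the predictor to be $Ue_1$, where $U\in[0,1]$ has survival function $G(y)=\min(1,\varepsilon/y)$ for $0<y<1$. Then
$$\operatorname{tr}\Sigma=\int_0^1G(1-G)\ge\frac\varepsilon2\log\frac1{2\varepsilon},\qquad
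\|\Sigma\|^2\le2\int_0^1yG(y)^2dy=\varepsilon^2\Big(1+2\log\frac1\varepsilon\Big).$$
Thus $\operatorname{tr}\Sigma/\|\Sigma\|\to\infty$ as $\varepsilon\to0$. Choose $\varepsilon$ so that (A.13) is at least $A\omega$ for all sufficiently small $\omega$. For the remaining $\omega$, use (A.12).

(c) Let $z(j)$ be the cell of subject $j$, and put $\bar\zeta=\sum_z\alpha_z\zeta_z$. By (2.1) and Jensen's inequality, type $i$ satisfies
$$E(\hat R\mid Y_1,\dots,Y_n)\ge c\|V_i\|^2,\qquad V_i=\sum_jw_j(\zeta_{z(j)i}-\bar\zeta_i)\psi(Y_j).$$
Moreover,
$$E\|V_i-EV_i\|^2\le C\omega,\qquad EV_i=\beta\sum_{i'}\operatorname{Cov}_{z\sim\alpha}(\zeta_{zi},\zeta_{zi'})\int\psi\,\eta_{I_{i'}}.$$
The reverse inequality in Lemma 4(a) gives $\|EV_i\|^2\ge c\sigma(1-\bar\zeta_i^2)^2$. By the choice of signs, $|\bar\zeta|^2\le M(1+|\alpha|^2)/2\le3M/4$. Hence $M^{-1}\sum_i\|EV_i\|^2\ge c\sigma$. Markov's inequality for $M^{-1}\sum_i\|V_i-EV_i\|^2$ completes the proof. ∎

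### A.6 The lower bounds

With probability at least $1-1/n$, every cell contains at most $3/h$ subjects. To see this, put $J=\lceil3/h\rceil$. The probability that some cell has at least $J$ subjects is at most $N\{en/(NJ)\}^J$. If $N=n^2$, this is at most $n^{2-J}\le1/n$. Otherwise, $N\ge8^{q_z}nh$ and $1/h\ge k/(2q_z)$, so it is at most $n^28^{-3q_z/h}\le1/n$.

On this event, every row satisfies $|\alpha|^2\le3\omega/h$. Lemma 6(a), (A.9), (A.10) and $\gamma\le h$ then give, in Examples 1–3,
$$\frac1s\sum_{r\le s}E\hat R_r\le C\min\Big\{\pi^{1/3},\ \omega+\frac{\gamma k}{s\,m(t)}\Big\}. \tag{A.14}$$
In Example 4, the same bound holds with the last fraction replaced by $\gamma$.

Below, $A$, $\pi$ and the noise law depend only on $q_x,q_y$. All conditional variances in the examples are therefore bounded below by some $v_0(q_x,q_y)>0$, which gives (A1).

**Proof of Theorem 1(b).** Use Example 1, with the noise law that Lemma 6(b) supplies for the value $1$. Let $\Omega=E(n^{-1}\sum_j\omega_j)$, where the sum omits point-mass rows. A noise predictor has $\rho_r^*=0$ and $E\hat\rho_r\ge c\Omega$. By (A.14),
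$$\frac1s\sum_{r\le s}E\hat\rho_r\le C\Omega+C\gamma/A+1/n,$$
whereas $\rho_r^*\ge c\gamma$ for all $r\le s$. Choose $A$ large. Then $\gamma\asymp\delta_n\ge cn^{-1/2}$, so the term $1/n$ is negligible. If $\Omega$ is below a small multiple of $\gamma$, some active predictor has mean absolute error at least $c\gamma$. Otherwise, a noise predictor does. ∎

**Proof of Theorems 2(b) and 3(b).** Use Examples 2–4, with the noise law that Lemma 6(b) supplies for $A$, and take $\pi=(c_A/A)^3$. The required signal bounds follow from (A.10) and Lemma 5.

Condition on the weighting and on confounders satisfying the occupancy bound. If every row is a point mass, all scores vanish, and the success probability is at most $d/p$. Otherwise, put $\Lambda_j=0$ for point-mass rows and
$$\Lambda_j=\min(A\omega_j+\sigma,\ c_A)$$
for the others. Let $\Lambda=n^{-1}\sum_j\Lambda_j$. Since $\sigma$ is at least a constant multiple of $n^{-1/2}/k$ and $p\ge n^3$, we have $p\Lambda/n\to\infty$, uniformly over the conditioning.

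By (4.2) and (A.14), or the version of (A.14) for Example 4, the average active score has expectation at most $C_1\Lambda/A$. With probability at least $0.9$, some active score is therefore at most $10C_1\Lambda/A$.

The bound in Lemma 6(c) extends to all rows that are not point masses. Indeed, $|\alpha|^2>1/2$ implies $\omega>h/6\ge\sigma/6$, and the bound is then trivial after enlarging $C$. Thus, with probability at least $0.94$, the conditional mean contribution of row $j$, given the responses and averaged over the inactive predictors, is at least
$$c\big\{\min(A\omega_j,c_A)+(c\sigma-C\omega_j)_+\big\}\ge c_1\Lambda_j.$$
Neither $c_1$ nor $C_1$ depends on $A$.

By Markov's inequality, with probability at least $0.88$, the rows where this fails carry at most half of $\sum_j\Lambda_j$. On that event, the average inactive score has conditional mean at least $c_1\Lambda/2$.

Given the responses, the inactive scores are independent and lie in $[0,1]$. Chebyshev's inequality shows that their average is at least $c_1\Lambda/4$, except with probability $O\{1/(p\Lambda)\}$. In that case, at least $(p-s)c_1\Lambda/8\ge n$ of them exceed $c_1\Lambda/8$.

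Choose $A>80C_1/c_1$. With probability at least $0.78-o(1)$, at least $n\ge d$ inactive predictors rank strictly above some active predictor. This proves (3.2). ∎

## References

Bilyk, D. and Feldheim, N. (2017). The two-dimensional small ball inequality and binary nets. *Journal of Fourier Analysis and Applications*, 23. arXiv:1511.07326.

Blei, R., Gao, F., and Li, W. V. (2007). Metric entropy of high dimensional distributions. *Proceedings of the American Mathematical Society*, 135:4009–4018.

Boedihardjo, M., Strohmer, T., and Vershynin, R. (2024). Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data. *Foundations of Computational Mathematics*, 24:179–226.

Candès, E. J., Romberg, J., and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59:1207–1223.

Chen, D., Hore, R., and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

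Cochran, W. G. (1968). The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, 24:295–313.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70:849–911.

Fang, L., Yuan, Q., Yin, X., and Ye, C. (2026). Variable screening via conditional martingale difference divergence. *Statistica Sinica*, 36:279–303.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19:175–220.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika*, 95:481–488.

Jain, V., Sah, A., and Sawhney, M. (2023). Optimal minimization of the covariance loss. *IEEE Transactions on Information Theory*, 69. arXiv:2205.01773.

Kim, I., Neykov, M., Balakrishnan, S., and Wasserman, L. (2022). Local permutation tests for conditional independence. *The Annals of Statistics*, 50:3388–3414.

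Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association*, 107:1129–1139.

Liu, J., Li, R., and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh-dimensional covariates. *Journal of the American Statistical Association*, 109:266–274.

Lyons, R. (2013). Distance covariance in metric spaces. *The Annals of Probability*, 41:3284–3305.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. *The Annals of Statistics*, 49:2151–2177.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70:41–55.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48:1514–1538.

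Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *The Annals of Statistics*, 35:2769–2794.

Talagrand, M. (1994). The small ball problem for the Brownian sheet. *The Annals of Probability*, 22:1331–1354.

Temlyakov, V. N. (1995). Some inequalities for multivariate Haar polynomials. *East Journal on Approximations*, 1:61–72.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, X., Pan, W., Hu, W., Tian, Y., and Zhang, H. (2015). Conditional distance correlation. *Journal of the American Statistical Association*, 110:1726–1734.

Wen, C., Pan, W., Huang, M., and Wang, X. (2018). Sure independence screening adjusted for confounding covariates with ultrahigh dimensional data. *Statistica Sinica*, 28:293–317.
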